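\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\calG}{\mathcal G}
\newcommand{\calD}{\mathcal D}
\newcommand{\calP}{\mathcal P}
\newcommand{\calR}{\mathcal R}
\newcommand{\calW}{\mathcal W}
\newcommand{\rd}{\mathrm d}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\tp}{\mathrm{top}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\WF}{WF}

\title{Exact Recovery Under Unknown Noise in Overdetermined\\ Inverse Problems Over Probability Measures}
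\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho_y=\eta*\calG_\#\rho_x^\dagger$, where $\calG:\Theta\subset\R^m\to\R^n$ is a known forward map and $\eta$ is the law of an additive noise. Fitting $\calG_\#\rho_x$ to $\rho_y$ in a $\phi$-divergence or a Wasserstein distance conditions or projects the data onto the range, and in general misses $\rho_x^\dagger$. We show that $\rho_x^\dagger$ can be recovered exactly when nothing is known about $\eta$ except that it is symmetric. The reconstruction minimizes a convex misfit with no tuning parameter. For a generic forward map on a smooth compact domain, it recovers every smooth positive density if and only if $n>m$. Thus one extra measurement can replace the entire noise model. When $n>2m$, it recovers every density and is stable. For noise of polynomial smoothness, its error under a Wasserstein perturbation of the data has the same order as that of the best method that is given $\eta$.
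\end{abstract}

\section{Introduction}
In many inverse problems the unknown parameter varies from one observation to the next, and the object to be recovered is its distribution. The observations are usually noisy as well, and the noise law is seldom known. The spread of the data then has two unknown sources, which have to be separated.

We study the following problem:
\begin{equation}\label{eq:problem}
\text{Given }\rho_y=\eta*\calG_\#\rho_x^\dagger\text{ with }\eta\text{ unknown},\quad\text{find }\rho_x^\dagger .
\end{equation}
Here $\Theta\subset\R^m$ is compact, $\calG:\R^m\to\R^n$ is smooth, and $\calR=\calG(\Theta)$ is the range. The ground truth $\rho_x^\dagger$ belongs to the set $\calP(\Theta)$ of probability measures on $\Theta$. Writing $\check\mu$ for the reflection of a measure $\mu$ through the origin, we assume only that $\eta\in\calP(\R^n)$ is \emph{symmetric}: $\check\eta=\eta$. The noise may be large, heavy-tailed, singular, and dependent across coordinates.

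Noise moves mass off $\calR$, so \eqref{eq:problem} is overdetermined in the sense of Li, Oprea, Wang and Yang~\cite{LOWY}. They consider
\begin{equation}\label{eq:variation}
\min_{\rho_x\in\calP(\Theta)}\calD(\calG_\#\rho_x,\rho_y)
\end{equation}
and determine the reconstructed data for two families of misfits:
\begin{itemize}
\item[--] A $\phi$-divergence discards the mass outside $\calR$ and gives the conditional distribution.
\item[--] A Wasserstein distance moves that mass to the nearest point of $\calR$ and gives the marginal distribution.
\end{itemize}
Neither operation undoes a convolution. We ask whether some misfit can use the mass outside the range to return the ground truth itself.

To this end, let $\calW$ be the $1$-Wasserstein distance for the ground metric $\min(|y-y'|,1)$, and set
\begin{equation}\label{eq:misfit}
\calD(\mu,\rho_y)=\calW\bigl(\rho_y*\check\mu,\ \check\rho_y*\mu\bigr).
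\end{equation}
If $Y\sim\rho_y$ and $X\sim\rho_x$ are independent, then $\calD(\calG_\#\rho_x,\rho_y)$ measures the asymmetry of the residual $Y-\calG(X)$. Misfits of this form were introduced for finite mixtures on the line by Hunter, Wang and Hettmansperger~\cite{HWH}. From now on, \eqref{eq:variation} refers to this choice. It is a convex problem, and our findings depend on the number of measurements.

\underline{When $n\le m$, or when $\calG$ is affine,} problem~\eqref{eq:problem} cannot be solved in general. Even for injective $\calG$, two different smooth positive densities can produce identical data under arbitrarily small symmetric noises.

\underline{When $n>m$,} this ambiguity disappears for a generic $\calG$. For every smooth positive density and every symmetric $\eta$, the ground truth is the only minimizer of \eqref{eq:variation} in all of $\calP(\Theta)$. This is our main result. The conditions on $\calG$ are explicit, and we check them by hand in examples.

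\underline{When $n>2m$,} no smoothness or positivity of the density is needed, and the reconstruction is stable. Suppose the Fourier transform of $\eta$ decays like $|\xi|^{-\beta}$ and the data are perturbed by $\delta$ in $\calW$. Then the error is $O(\delta^{1/(\beta+1)})$. This order cannot be improved even if $\eta$ is known, although \eqref{eq:variation} uses none of $\eta$, $\beta$ and $\delta$.

Table~\ref{tab:summary} collects the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Forward map & Ground truth & Conclusion & Statement\\ \hline\hline
$n\le m$, or affine & smooth, positive & not identifiable in general & Proposition~\ref{prop:fail}\\ \hline
generic, $n>m$ & smooth, positive & exact recovery & Theorem~\ref{thm:exact}\\ \hline
generic, $n>2m$ & any density & optimal stability & Theorems~\ref{thm:lip}, \ref{thm:rate}\\ \hline
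\end{tabular}
\caption{Recovery under an unknown symmetric noise.}
\label{tab:summary}
\end{table}

Three points about the scope should be kept in mind.
\begin{itemize}
\item A property is \emph{generic} if there is a degree $d=d(m,n)$ such that, for every smooth $\calG_0$, the map $\calG_0+\mathsf T$ has the property for Lebesgue-almost every polynomial map $\mathsf T$ of degree at most $d$. This is the notion of~\cite{SYC}. Only the forward map is generic; the statements then hold for every admissible ground truth and noise.
\item Some assumption on the noise is necessary. Without one, the identity $\mu*\mu'=\mu'*\mu$ lets signal and noise trade places.
\item For generic maps with $m<n\le 2m$ we prove exactness and consistency, but no rate. The optimality for $n>2m$ concerns the perturbation level $\delta$; we do not claim minimax optimality in the sample size.
\end{itemize}

Section~\ref{sec:char} characterizes the minimizers of \eqref{eq:variation} and gives the negative examples. Section~\ref{sec:exact} proves exact recovery, and Section~\ref{sec:stable} proves stability. Section~\ref{sec:pde} applies the results to the elliptic inverse problem of~\cite{LOWY}.

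\subsection{Related work}
Recovering a parameter distribution from its pushforward is known as the stochastic inverse problem; see~\cite{BBE,LOWY2,LOWY}. The stability bounds in~\cite{LOWY2,LOWY} treat noise as a small perturbation, so they do not vanish at a fixed noise level. Craig, Faktor and Nachman~\cite{CFN} analyze a Wasserstein misfit with a known noise model. Vadeboncoeur, Girolami and Stuart~\cite{VGS} pose problem~\eqref{eq:problem} and develop algorithms for it, with Gaussian noise and a parametric family of parameter laws.

The use of symmetry in place of a noise model comes from statistics. The misfit \eqref{eq:misfit} and the criterion in Proposition~\ref{prop:char} are adapted from~\cite{HWH}, where identifiability is settled for laws with two or three atoms on the line; see also~\cite{BMV}. Delaigle and Hall~\cite{DH} estimate a univariate law from the phase of its Fourier transform, assuming that it has no symmetric component. In signal processing, Hayes~\cite{Hayes} showed that a finite array without symmetric factors is determined by its phase. For a general density, such a condition is a hypothesis on the unknown. Our contribution is to obtain uniqueness from conditions on the known forward map, together with the sharp dimension threshold and the stability estimate.

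A different route to blind deconvolution assumes that the noise has two independent blocks of coordinates~\cite{GLL}. It has been applied to spheres~\cite{CG} and to unknown supports~\cite{CGL}, and gives logarithmic rates for the distribution. That assumption and ours do not imply each other.

Our proof studies the complex zeros of a Fourier transform, as has been done for the covariogram problem~\cite{Bianchi}. Lemma~\ref{lem:exp} is in the spirit of the factorization theory of exponential sums~\cite{BD}, and the extrapolation argument for Theorem~\ref{thm:rate}(a) follows Meister~\cite{Meister}.

\section{The characterization of minimizers of problem~\eqref{eq:variation}}\label{sec:char}
Throughout, $\mu=\calG_\#\rho_x$ and $\mu^\dagger=\calG_\#\rho_x^\dagger$. We write $\hat\mu(\zeta)=\int e^{i\zeta\cdot y}\,\rd\mu(y)$ and $F=\hat\mu^\dagger$. Both are entire functions on $\C^n$.

\subsection{Minimizers and identifiability}
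The distance $\calW$ metrizes weak convergence. By duality, $\calW(\sigma,\sigma')$ is the supremum of $\int\psi\,\rd(\sigma-\sigma')$ over \emph{test functions}, meaning functions with $\psi(0)=0$ and $|\psi(y)-\psi(y')|\le\min(|y-y'|,1)$. Hence $\calW$ is jointly convex, is invariant under reflection, and does not increase under a common convolution. In particular,
\begin{equation}\label{eq:cont}
|\calD(\mu,\rho_y)-\calD(\mu',\rho_y')|\le 2\calW(\mu,\mu')+2\calW(\rho_y,\rho_y').
\end{equation}
So \eqref{eq:variation} has a convex continuous objective on a compact set, and a minimizer exists for any data. For empirical data and a finite grid in $\Theta$, it is a linear program.

\begin{proposition}\label{prop:char}
Let $\rho_y=\eta*\mu^\dagger$ with $\eta$ symmetric. For $\rho_x\in\calP(\Theta)$ the following are equivalent:
\begin{itemize}
\item[(a)] $\rho_x$ minimizes \eqref{eq:variation};
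\item[(b)] $\mu^\dagger*\check\mu=\check\mu^\dagger*\mu$;
\item[(c)] $\eta_1*\mu^\dagger=\eta_2*\mu$ for some symmetric $\eta_1,\eta_2\in\calP(\R^n)$.
\end{itemize}
\end{proposition}

\begin{proof}
The misfit of $\rho_x^\dagger$ is zero. Thus (a) holds exactly when
\[
\hat\eta(\xi)\bigl(F(\xi)\hat\mu(-\xi)-F(-\xi)\hat\mu(\xi)\bigr)=0\qquad\text{on }\R^n .
\]
The first factor is nonzero near the origin and the second is entire, so (a) is equivalent to (b). If (b) holds, then (c) holds with $\eta_1=\mu*\check\mu$ and $\eta_2=\mu^\dagger*\check\mu$. If (c) holds, then $\rho_x$ has zero misfit for the data $\eta_1*\mu^\dagger$, and (b) follows from the first equivalence.
\end{proof}

\begin{definition}
The measure $\rho_x^\dagger$ is \emph{identifiable} if it is the only $\rho_x\in\calP(\Theta)$ that satisfies these conditions.
\end{definition}

By (b), identifiability does not depend on $\eta$. By (c), when it fails, no method recovers both competing measures under all symmetric noises. When it holds, the data determine $\eta$ as well, because $F\ne0$ on a dense subset of $\R^n$.

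Identifiability also gives consistency. If data $\rho_y^k$ converge weakly to $\rho_y$, then by \eqref{eq:cont} every limit point of the corresponding minimizers has zero misfit. The minimizers therefore converge to $\rho_x^\dagger$. This applies almost surely to the empirical measures of independent observations.

\subsection{Examples}
\subsubsection{Linear maps and maps with $n\le m$}
\begin{proposition}\label{prop:fail}
Let $\Theta$ be the closure of a bounded open set with smooth boundary. Suppose that $n<m$, or that $n=m$ and $\calG$ embeds $\Theta$, or that $\calG$ is affine. Then some smooth positive density on $\Theta$ is not identifiable.
\end{proposition}

\begin{proof}
Suppose first that $D\calG$ has rank less than $m$ everywhere. Near an interior point of maximal rank, there are coordinates in which $\calG$ does not depend on the last variable. The derivative of a bump function in that variable gives a smooth signed measure with zero pushforward. A small multiple of it can be added to any smooth positive density.

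In the remaining cases, $\calG$ is a diffeomorphism onto a smooth compact domain $\calR$ in an $m$-dimensional affine space, and we work in that space. Let $b$ be smooth and positive inside $\calR$, with $b=0$ and $\nabla b\ne0$ on $\partial\calR$. For a normalizing constant $c$, put
\[
\mu_a=c\,(1+a\Delta)(b^2\mathbf 1_\calR)=c\,\bigl(b^2+2a|\nabla b|^2+2ab\Delta b\bigr)\mathbf 1_\calR .
\]
For small $a>0$ these are distinct probability densities, smooth and positive on $\calR$. Define $\eta_a$ in the same way on a ball, with $b=\varepsilon^2-|y|^2$. Each $\eta_a$ is symmetric. Since differentiation commutes with convolution, $\eta_{a'}*\mu_a=\eta_a*\mu_{a'}$.
\end{proof}

Embeddings form an open set. So for $n\le m$, identifiability of all smooth positive densities is not a generic property.

\subsubsection{A simple nonlinear example}\label{sec:cubic}
Let $\calG(x)=(x,x^3)$ on $\Theta=[-1,1]$. Even densities push forward to symmetric measures, and any two symmetric measures satisfy Proposition~\ref{prop:char}(b). Hence no even density is identifiable, and nonlinearity alone is not enough.

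\section{Exact reconstruction when $n>m$}\label{sec:exact}
In this section $n>m$, and $\Theta$ is the closure of a bounded open set with smooth boundary. Fix a smooth function $b$ that is positive inside $\Theta$, with $b=0$ and $\nabla b\neq0$ on $\partial\Theta$. We call $\rho_x^\dagger$ \emph{regular} if it has a density $b^\alpha f$, where $\alpha\ge0$ and $f\in C^\infty(\Theta)$ is positive. Smooth positive densities correspond to $\alpha=0$.

For $\xi\in\R^n$, consider the height function $h=\xi\cdot\calG$. Its \emph{interior critical points} are the zeros of $\nabla h$ inside $\Theta$. Its \emph{boundary critical points} are the critical points of $h|_{\partial\Theta}$; for $m=1$, these are all boundary points. We call $h$ \emph{Morse} if $\nabla h\ne0$ on $\partial\Theta$, and the critical points of both kinds are nondegenerate and have pairwise distinct values. We need three conditions on $\calG$.

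\begin{itemize}
\item[(A1)] For some $\xi$, the function $\xi\cdot\calG$ is Morse and has an odd number of interior critical points. Moreover, if $y_1,\dots,y_q$ are the images under $\calG$ of all its critical points, then no two of the chords $y_j-y_k$, $j<k$, are parallel.
\item[(A2)] Some $x_0\in\partial\Theta$ is the only preimage of $\calG(x_0)$ in $\Theta$, has $D\calG(x_0)$ injective, and has a normal vector $\nu\perp D\calG(x_0)\R^m$ with $\nu\cdot D^2\calG(x_0)$ invertible.

If $m\ge2$, let $\Gamma(u)$ denote $\calG|_{\partial\Theta}$ in a chart centered at $x_0$. We also require vectors $\xi_0,\xi_1\perp D\Gamma(0)\R^{m-1}$ such that, with $H_i=\xi_i\cdot D^2\Gamma(0)$, the matrix $H_0$ is positive definite, the problem $H_1e=\lambda H_0e$ has simple eigenvalues, and $(\xi_1-\lambda\xi_0)\cdot\partial_e^3\Gamma(0)\ne0$ for every eigenpair.
\item[(A3)] Almost every $x\in\Theta$ is the only preimage of $\calG(x)$ in $\Theta$.
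\end{itemize}
For an embedded surface in $\R^3$, (A2) asks for one boundary point where the Gauss curvature of the surface and the torsion of its boundary are nonzero.

\begin{theorem}\label{thm:exact}
Let $n>m$. Conditions (A1)--(A3) are generic. If they hold, then every regular $\rho_x^\dagger$ is identifiable. That is, for every symmetric $\eta$, the only minimizer of \eqref{eq:variation} with data $\eta*\calG_\#\rho_x^\dagger$ is $\rho_x^\dagger$.
\end{theorem}

The proof examines the meromorphic function $w=\hat\mu/F$, where $\mu$ comes from an arbitrary minimizer. Proposition~\ref{prop:char}(b) says that $w$ is even. In the example of Proposition~\ref{prop:fail}, $w=(1-a'\zeta\cdot\zeta)/(1-a\zeta\cdot\zeta)$. We show that any ambiguity must be of this differential type, and that a curved range of positive codimension admits none.

\begin{proposition}\label{prop:rational}
Assume (A1) and let $\rho_x^\dagger$ be regular. If $\mu\in\calP(\calR)$ and $w=\hat\mu/F$ is even, then $w$ is a rational function.
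\end{proposition}

\begin{proposition}\label{prop:constant}
Assume (A2) and let $\rho_x^\dagger$ be regular. If $\mu\in\calP(\calR)$ and $w=\hat\mu/F$ is even and rational, then $w=1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Genericity is proved in Section~\ref{sec:generic}. For any minimizer $\rho_x$, the two propositions give $\calG_\#\rho_x=\calG_\#\rho_x^\dagger$. Let $S$ be the full-measure set in (A3). Every compact $B\subset S$ equals $\Theta\cap\calG^{-1}(\calG(B))$, so $\rho_x(B)=\rho_x^\dagger(B)$. Since $\rho_x^\dagger(S)=1$, the two measures coincide.
\end{proof}

\subsection{The ambiguity is rational}
Fix $\xi$ as in (A1), and put $h=\xi\cdot\calG$ and $h_j=\xi\cdot y_j$. Let $\kappa_j=m/2$ for interior critical points and $\kappa_j=(m+1)/2+\alpha$ for boundary ones.

\begin{lemma}\label{lem:asym}
\begin{itemize}
\item[(a)] There are constants $c_j\ne0$ such that, for $z=t+i\tau$ and $t\to+\infty$,
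\[
F(z\xi+\zeta)=\sum_{j=1}^q t^{-\kappa_j}e^{izh_j}\bigl(c_je^{i\zeta\cdot y_j}+o(1)\bigr).
\]
For any fixed $C$, this is uniform in $|\tau|\le C\log t$ and $|\zeta|\le C$.
\item[(b)] There are $c,\kappa,C_0>0$ such that, for large $|z|$ with $|\im z|\ge C_0\log|z|$,
\[
|F(z\xi)|\ge c|z|^{-\kappa}\max_\Theta|e^{izh}| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $F(z\xi+\zeta)=\int_\Theta e^{ith}a\,b^\alpha\rd x$, with amplitude $a=e^{-\tau h}e^{i\zeta\cdot\calG}f$. Away from the critical points we integrate by parts, using vector fields tangent to the level sets of $b$ near the boundary.

Near an interior critical point, $h-h_j$ is a nondegenerate quadratic form in suitable coordinates. Near a boundary one, there are coordinates $(u',s)$ with $\Theta=\{s\ge0\}$ in which $h-h_j$ is a nondegenerate quadratic form in $u'$, plus or minus $s$. We apply stationary phase~\cite[\S7.7]{Hor} in the quadratic variables and the endpoint expansion of $\int_0^\infty e^{\pm its}s^\alpha(\cdot)\,\rd s$~\cite[\S2.8]{Erdelyi} in $s$.

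The leading terms are those stated. The $l$th correction at the $j$th point is $t^{-\kappa_j-l}$ times a combination of derivatives of $a$ of order at most $2l$ at that point. It is therefore $O(t^{-\kappa_j-l}(\log t)^{2l}e^{-\tau h_j})$. For any $N$, the remainder after enough terms is bounded by $t^{-N}$ times a $C^{N'}$ norm of $a$. That norm is $O(t^{C\|h\|_\infty}(\log t)^{N'})$, so for large $N$ the remainder is negligible compared with every leading term.

(b) Replacing $(z,\xi)$ by $(-z,-\xi)$, we may assume $\im z>0$. The minimum of $h$ is attained at a single critical point, say the $j$th. There $h-h_j=|u|^2$ or $|u'|^2+s$ in the coordinates above.

By rescaling these coordinates, the pushforward of $\rho_x^\dagger$ under $h-h_j$ has a density $r^{\kappa_j-1}p(r)$ near $r=0$. Here $p(0)>0$, and $p$ is a smooth even function of $\sqrt r$, hence smooth in $r$. For a cutoff $\chi$ equal to one near $0$,
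\[
\int_0^\infty e^{izr}r^{\kappa_j-1}p\chi\,\rd r=(1-iz)^{-\kappa_j}(c'+o(1)),\qquad c'>0,
\]
uniformly as $|z|\to\infty$ in $\im z\ge0$. To see this, write $p\chi$ as $e^{-r}$ times a polynomial, plus a function vanishing to high order at $0$. Integrate the first part exactly and the second by parts. The mass removed by the cutoff contributes $O(e^{-\varepsilon\im z})$ for some $\varepsilon>0$, which is negligible once $C_0>\kappa_j/\varepsilon$.
\end{proof}

We say that two entire functions \emph{share a hypersurface} at a point if their common zero set has dimension at least $n-1$ there. For the facts on analytic sets used below, see~\cite{Chirka}.

\begin{lemma}\label{lem:limit}
If $A_k\to A$ and $B_k\to B$ locally uniformly, and each pair $A_k,B_k$ shares a hypersurface at $0$, then so do $A,B$.
\end{lemma}

\begin{proof}
Otherwise $0$ is an isolated common zero of $A,B$ in some complex two-dimensional subspace. Choose a small sphere around $0$ in that subspace with no common zero. For large $k$, it contains no common zero of $A_k,B_k$ either. Their common zeros inside it then form a compact analytic set, which must be finite. But a hypersurface through $0$ meets the subspace in a set of positive dimension.
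\end{proof}

\begin{lemma}\label{lem:exp}
Let $J,K\subset\{1,\dots,q\}$ be nonempty, and let
\[
A(\zeta)=\sum_{j\in J}a_je^{i\zeta\cdot y_j},\qquad B(\zeta)=\sum_{j\in K}b_je^{-i\zeta\cdot y_j}
\]
have nonzero coefficients. If $A$ and $B$ share a hypersurface, then:
\begin{itemize}
\item[(a)] $|J|\ge2$, and $|J|=2$ implies $K=J$;
\item[(b)] $J\cap K\ne\emptyset$;
\item[(c)] $J=K$ implies $|J|=2$.
\end{itemize}
\end{lemma}

\begin{proof}
A single exponential has no zeros. If $J=\{j,k\}$, the zero set of $A$ consists of hyperplanes $\zeta\cdot(y_j-y_k)=\text{const}$, and $B$ vanishes on one of them. No other chord is parallel to $y_j-y_k$. So on this hyperplane the exponentials $e^{-i\zeta\cdot y_l}$ have distinct frequencies, except for the pair $j,k$. Their linear independence gives $K=J$, proving (a).

Now let $|J|\ge3$, say $1,2,3\in J$. Let $Y$ be an $(n-1)$-dimensional irreducible component of the common zero set, and write $Y=\{g=0\}$ with $g$ entire. The linear map
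\[
\ell(v)=\bigl(v\cdot(y_1-y_2),\ v\cdot(y_1-y_3)\bigr)
\]
sends $\R^n$ onto $\R^2$. We claim that $\ell(\im\zeta)$ is unbounded on $Y$. If not, $1/g$ is holomorphic on a tube $\{|\ell(\im\zeta)|>M\}$, whose base is connected and has convex hull $\R^n$. By Bochner's tube theorem~\cite[Theorem 2.5.10]{HorSCV}, a holomorphic function on a connected tube extends to its convex hull. Then $1/g$ is entire and $Y$ is empty, a contradiction.

Choose $\zeta_k\in Y$ with $|\ell(\im\zeta_k)|\to\infty$. Divide each of $A(\zeta_k+\cdot)$ and $B(\zeta_k+\cdot)$ by the largest modulus of its coefficients, and pass to a convergent subsequence. By Lemma~\ref{lem:limit}, the limits share a hypersurface. They are exponential sums with nonempty index sets $J_1\subset J$ and $K_1\subset K$.

For $j\in J_1$, the number $\im\zeta_k\cdot y_j$ stays within a bounded distance of its minimum over $J$. For $j\in K_1$, it stays within a bounded distance of its maximum over $K$. Its oscillation over $J$ tends to infinity, so $J_1\ne J$. Thus (b) follows from (a) by induction on $|J|$. Finally, if $J=K$ and $|J|\ge3$, then $J_1\cap K_1=\emptyset$, which contradicts (b).
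\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rational}]
\emph{Step 1: finitely many poles on the line $\C\xi$.} Let $Z$ be the set where $w$ is not holomorphic. It is empty or a hypersurface, and it lies in $\{F=0\}$. Since $w$ is even, $Z=-Z$.

Suppose $z_k\xi\in Z$ for infinitely many distinct $z_k=t_k+i\tau_k$, where we may take $t_k\ge0$. Since $F(0)=1$, we have $|z_k|\to\infty$. Lemma~\ref{lem:asym}(b) gives $|\tau_k|<C_0\log|z_k|$ for large $k$, and hence $t_k\to\infty$.

The functions $F(z_k\xi+\zeta)$ and $F(-z_k\xi-\zeta)$ share a hypersurface at $\zeta=0$. Apply Lemma~\ref{lem:asym}(a) to $\xi$ and to $-\xi$. The coefficients in the two expansions have sizes
\[
t_k^{-\kappa_j}e^{-\tau_kh_j}\qquad\text{and}\qquad t_k^{-\kappa_j}e^{\tau_kh_j}.
\]
Normalize each function by the largest of its sizes and pass to a subsequence. The limits are sums $A,B$ as in Lemma~\ref{lem:exp}, and they share a hypersurface by Lemma~\ref{lem:limit}. There are two cases.
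\begin{itemize}
\item[--] If $\tau_k$ is bounded, then $J=K$ is the set of interior critical points, because these have the smaller exponent $\kappa_j$. This set has odd cardinality, contrary to Lemma~\ref{lem:exp}(c).
\item[--] If $\tau_k\to+\infty$, then $J$ contains at most the lowest interior critical point and the lowest boundary critical point. Likewise $K$ contains at most the highest of each kind. By Lemma~\ref{lem:exp}(a), the lowest and highest boundary critical points coincide, which is impossible. The case $\tau_k\to-\infty$ is symmetric.
\end{itemize}

\emph{Step 2: rationality on the line.} By Step 1, $p(z)w(z\xi)$ is entire for some nonzero polynomial $p$. An entire quotient of functions of exponential type has exponential type~\cite{Levin}. Since $\mu$ is supported in $\calR$, we have $|\hat\mu(z\xi)|\le\max_\Theta|e^{izh}|$. Lemma~\ref{lem:asym}(b) therefore bounds $p(z)w(z\xi)$ polynomially on the four diagonal rays. By the Phragm\'en--Lindel\"of principle in the four sectors and Liouville's theorem, it is a polynomial.

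\emph{Step 3: rationality on $\C^n$.} Condition (A1) is open in $\xi$, so $z\mapsto w(z\xi)$ is rational for all $\xi$ in an open subset of $\R^n$. For some $D$, its numerator and denominator have degree at most $D$ for a non-null set of $\xi$.

Expand $w=\sum_lw_l$ near $0$ in homogeneous polynomials. For these $\xi$, the matrix $(w_{l-j}(\xi))_{l>D,\,0\le j\le D}$ has a nontrivial kernel. Its maximal minors are polynomials in $\xi$, so they vanish identically. The matrix thus has a nonzero kernel vector $(p_0(\xi),\dots,p_D(\xi))$ with polynomial entries. It follows that $w(z\xi)\sum_jp_j(\xi)z^j$ is a polynomial in $(z,\xi)$. Fixing $z\ne0$ for which the sum does not vanish identically completes the proof.
\end{proof}

\subsection{A rational ambiguity is trivial}
For a nonzero rational function $v=Q/P$, let $v_\tp=Q_\tp/P_\tp$ be the quotient of the homogeneous parts of highest degree. It is homogeneous of degree $d=\deg Q-\deg P$.

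\begin{proof}[Proof of Proposition~\ref{prop:constant}]
We prove the following claim: if $v\ne0$ is even and rational, and $vF=\hat\sigma$ for a finite complex measure $\sigma$ on $\calR$, then $v_\tp$ is constant.

This suffices. It gives $w_\tp=c$ for a constant $c$. If $w\ne c$, then $v=w-c$ satisfies the same hypotheses and has negative degree, which contradicts the claim. So $w=c=w(0)=1$.

\emph{Step 1: a differential constraint.} By (A2), the range is an embedded manifold with boundary near $\calG(x_0)$. In suitable coordinates on $\R^n$, the measure $\mu^\dagger$ is a smooth positive multiple of
\[
(u_m)_+^\alpha\,\delta(u_{m+1},\dots,u_n).
\]
Taking Fourier transforms with product cutoffs shows that the wave front set $\WF(\mu^\dagger)$ contains every nonzero normal to $\calR$ at interior points, and every nonzero normal to $\calG(\partial\Theta)$ at boundary points.

For $x\in\Theta$ near $x_0$, let $N_x$ be the orthogonal complement of $D\calG(x)\R^m$. We show that
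\begin{equation}\label{eq:constraint}
\nu\cdot\nabla v_\tp(\xi)=0\quad\text{whenever}\quad \nu\in N_x,\ \ (\calG(x),\xi)\in\WF(\mu^\dagger),\ \ P_\tp(\xi)\ne0 .
\end{equation}
Choose $g\in C_c^\infty(\R^n)$ vanishing on $\calR$, with $\nabla g(\calG(x))=\nu$. Let $\chi$ be a conic cutoff that equals one at high frequencies near the ray through $\xi$. Take its support so small that $\chi v$ is a classical symbol of order $d$.

Then $\chi(D)\sigma=(\chi v)(D)\mu^\dagger$; the sign convention for $D$ is immaterial because $v$ is even. Since $g\sigma=g\mu^\dagger=0$,
\[
[g,\chi(D)]\sigma=[g,(\chi v)(D)]\mu^\dagger .
\]
The left side is microlocally smooth at $(\calG(x),\xi)$. At that point, the operator on the right has order $d-1$ and principal symbol $\pm i\nu\cdot\nabla v_\tp(\xi)$. If this were nonzero, microlocal elliptic regularity~\cite[Theorem 18.1.28]{Hor} would make $\mu^\dagger$ microlocally smooth there. This proves \eqref{eq:constraint}.

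\emph{Step 2: the degree is zero.} Take $x$ in the interior and $\nu=\xi\in N_x$. Euler's identity turns \eqref{eq:constraint} into $d\,v_\tp(\xi)=0$. By the invertible Hessian in (A2), the map $(x,\nu)\mapsto\nu$ on the normal bundle is a local diffeomorphism at a point over $x_0$. These $\xi$ therefore fill an open set, and $d=0$.

\emph{Step 3: the leading part is constant.} For a boundary point $x$ with coordinate $u$, let $M_u$ be the normal space of $\Gamma$ at $u$. For each $\xi\in M_u\setminus N_x$, we have $M_u=N_x\oplus\R\xi$. By \eqref{eq:constraint} and homogeneity of degree zero, $v_\tp$ equals a constant $r(u)$ on $M_u\cap\{P_\tp\ne0\}$. If $m=1$, then $M_u=\R^n$ and the claim follows.

Let $m\ge2$. Since $H_0$ is invertible, the normal map of $\Gamma$ is a local diffeomorphism near $(0,\xi_0)$. So the set $U$ of points $u$ for which $P_\tp\not\equiv0$ on $M_u$ is open and dense near $0$, and $r$ is smooth on $U$.

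Fix $u\in U$ near $0$. The conditions in (A2) persist at $u$, with nearby normals that we still call $\xi_0,\xi_1$. For an eigenpair $(\lambda,e)$, put $\xi_*=\xi_1-\lambda\xi_0$. The function $\xi_*\cdot\Gamma$ has a critical point at $u$, its Hessian has kernel $\R e$, and its third derivative along $e$ is nonzero.

Choose $\xi'$ with $\xi'\cdot\partial_e\Gamma(u)\ne0$ and $P_\tp(\xi')\ne0$. The critical points of $(\xi_*+s\xi')\cdot\Gamma$ then undergo a saddle-node bifurcation at $s=0$. For small $s$ of one sign there are two of them, $u_+$ and $u_-$. Both tend to $u$, and the direction of $u_+-u_-$ tends to that of $e$. Also $P_\tp(\xi_*+s\xi')\ne0$ for small $s\neq0$, so
\[
r(u_+)=v_\tp(\xi_*+s\xi')=r(u_-).
\]
Letting $s\to0$ gives $\partial_er(u)=0$. The eigenvectors span $\R^{m-1}$, so $r$ is locally constant on $U$ near $0$. Hence $v_\tp$ is constant on an open set, and therefore everywhere.
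\end{proof}

\subsection{The conditions are generic}\label{sec:generic}
Let $\calG=\calG_0+\mathsf T$. Take the degree large enough that the jets of order three of $\mathsf T$ can be prescribed freely at any $3m+4$ distinct points. We use Fubini's theorem and parametric transversality in the following form. Suppose $k$ smooth equations in $l$ unknowns depend submersively on $\mathsf T$. Then for almost every $\mathsf T$ their solutions are regular and form a manifold of dimension $l-k$, which is empty if $l<k$.

\emph{Condition (A3).} Fix $x$. The equation $\calG(x')=\calG(x)$, with $x'\ne x$, has $n$ components and $m<n$ unknowns. So for almost every $\mathsf T$ it has no solution. Fubini's theorem gives (A3).

\emph{Condition (A1).} Fix $\xi\ne0$. By transversality, $\xi\cdot\calG$ is Morse for almost every $\xi\cdot\mathsf T$. Once this component is fixed, so are the critical points. Two chords are parallel only if
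\[
\frac{y_j-y_k}{h_j-h_k}=\frac{y_{j'}-y_{k'}}{h_{j'}-h_{k'}},
\]
and this is a nontrivial affine condition on the other components of $\mathsf T$. Thus, for almost every $\mathsf T$, every rational $\xi\ne0$ satisfies all of (A1) except possibly the parity.

It remains to find an open set of $\xi$ with an odd count. Fix $x_1\in\partial\Theta$ and the first-order jet of $\calG$ there. We may assume that $D\calG(x_1)$ is injective, and we choose a normal $\nu\ne0$. For almost every choice of the remaining coefficients, $x_1$ is a nondegenerate zero of $\nabla(\nu\cdot\calG)$, and its other zeros in $\Theta$ are interior and nondegenerate.

For $\xi$ near $\nu$, these other zeros persist, while $x_1$ moves to a point $x(\xi)$. The differential of $x(\xi)$ at $\nu$ is $-(\nu\cdot D^2\calG)^{-1}D\calG^\top$, which is onto. So $x(\xi)$ lies inside $\Theta$ for one open set of $\xi$, and outside for another. The two counts differ by one, and one of them is odd.

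\emph{Condition (A2).} Fix a countable dense subset of $\partial\Theta$. By the preceding arguments, for almost every $\mathsf T$ the first part of (A2) holds at all its points. This settles $m=1$.

Let $m\ge2$. At one of these points, fix the first-order jet and a basis of the normal space of $\Gamma$, which has dimension at least two. For any independent pair $\xi_0,\xi_1$ with rational coordinates, the second and third derivatives of $\xi_0\cdot\Gamma$ and $\xi_1\cdot\Gamma$ are free. So for almost every $\mathsf T$, whenever $H_0$ is positive definite, the other requirements hold too.

It remains to find an open set of boundary points with a positive definite normal. Fix the first component of $\calG$, which we may assume is Morse, and let $x_*$ be its minimizer on $\partial\Theta$. For almost every choice of the other $n-1\ge m$ components, $D\calG(x_*)$ is injective. The first coordinate vector is a normal to $\Gamma$ at $x_*$ with positive definite Hessian. Such normals then exist at all nearby boundary points, and can be taken rational. This completes the proof of Theorem~\ref{thm:exact}.\qed

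\subsection{Examples}
\subsubsection{One parameter and two measurements}
Return to $\calG(x)=(x,x^3)$, now on $\Theta=[-1,2]$. The height function $x^3-\frac{27}{4}x$ has the single interior critical point $3/2$. Its values at $-1$, $3/2$ and $2$ are distinct, and the images of these three points are not collinear. The curvature is nonzero at $x_0=2$. So every regular density is identifiable, in contrast with Section~\ref{sec:cubic}. Even densities supported in $[-1,1]$ remain unidentifiable, so (A1)--(A3) do not give the conclusion for arbitrary densities.

\subsubsection{Two parameters and three measurements}
Let $\calG(x)=(x,|x|^2)$ on a solid ellipse with semi-axes $a_1>a_2$. Up to a constant, $|x-(c,0)|^2$ is a height function. Take $(a_1^2-a_2^2)/a_1<c<a_1$. Then this function is Morse, with critical points $(c,0)$ and $(\pm a_1,0)$, and their images lie on a parabola. This gives (A1). The image of the boundary is not planar, so its torsion is nonzero somewhere, and (A2) holds. Since $\calG$ is injective, every regular density on the ellipse is identifiable.

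\section{Stable reconstruction when $n>2m$}\label{sec:stable}
In this section $\Theta$ is any compact subset of $\R^m$. Consider the difference map
\[
\Phi(x,x')=\calG(x)-\calG(x'),\qquad\text{for which}\qquad \mu*\check\mu^\dagger=\Phi_\#(\rho_x\otimes\rho_x^\dagger).
\]
We call $x'$ a \emph{partner} of $x$ if $D\Phi(x,x')$ is injective and $(x,x')$ is the only preimage of $\Phi(x,x')$ in $\Theta\times\Theta$. Our condition on the forward map is:
\begin{itemize}
\item[(B)] For every $x\in\Theta$, almost every $x'\in\Theta$ is a partner of $x$.
\end{itemize}
We fix a positive measure $\sigma_0$ on $\Theta$ whose support has positive Lebesgue measure. All estimates are uniform over the ground truths $\rho_x^\dagger\ge\sigma_0$. Taking $\sigma_0=\rho_x^\dagger$ covers any absolutely continuous ground truth.

\subsection{A Lipschitz estimate}
\begin{theorem}\label{thm:lip}
If $n>2m$, then (B) is generic. If (B) holds, there is $C=C(\calG,\Theta,\sigma_0)$ such that, for all $\rho_x,\rho_x^\dagger\in\calP(\Theta)$ with $\rho_x^\dagger\ge\sigma_0$,
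\begin{equation}\label{eq:lip}
\calW(\rho_x,\rho_x^\dagger)\le C\,\calW(\mu*\check\mu^\dagger,\ \mu^\dagger*\check\mu).
\end{equation}
In particular, $\rho_x^\dagger$ is identifiable.
\end{theorem}

Near a pair of partners, the convolution of two measures on the range reveals their tensor product. This is why \eqref{eq:lip} loses no derivatives.

\begin{proof}
\emph{The estimate.} Let $\varepsilon$ be the distance on the right of \eqref{eq:lip}. Write $\|\cdot\|_\Lip$ for the sum of the supremum norm and the Lipschitz constant, and $\rho(\psi)=\int\psi\,\rd\rho$. Define
\[
[\psi,\chi]=\rho_x(\psi)\rho_x^\dagger(\chi)-\rho_x^\dagger(\psi)\rho_x(\chi).
\]
Let $x'$ be a partner of $x$. Then $\Phi$ has a smooth local left inverse $L$ on a neighborhood $O$ of $\Phi(x,x')$. By compactness, we can shrink $O$ so that $L\circ\Phi$ is the identity on all of $\Theta^2\cap\Phi^{-1}(O)$.

Choose $\vartheta\in C_c^\infty(O)$ and neighborhoods $U\ni x$, $V\ni x'$ with $\vartheta\circ\Phi=1$ on $U\times V$. If $\psi$ and $\chi$ are supported in $U$ and $V$, then $K=\vartheta\cdot\bigl((\psi\otimes\chi)\circ L\bigr)$ satisfies $K\circ\Phi=\psi\otimes\chi$ on $\Theta^2$. Testing against $K$ gives
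\begin{equation}\label{eq:bracket}
|[\psi,\chi]|\le C\varepsilon\|\psi\|_\Lip\|\chi\|_\Lip .
\end{equation}

By (B), any two points $x_1,x_2\in\Theta$ have a common partner in $\supp\sigma_0$. Choose a smooth $\chi\ge0$, supported near that partner, with $\sigma_0(\chi)=1$. Then $\rho_x^\dagger(\chi)\ge1$. We combine \eqref{eq:bracket} with the identity
\[
\rho_x^\dagger(\chi)\,[\psi_1,\psi_2]=\rho_x^\dagger(\psi_2)\,[\psi_1,\chi]-\rho_x^\dagger(\psi_1)\,[\psi_2,\chi].
\]
This gives $|[\psi_1,\psi_2]|\le C\varepsilon\|\psi_1\|_\Lip\|\psi_2\|_\Lip$ for $\psi_i$ supported in suitable neighborhoods $U_i$ of $x_i$.

Cover $\Theta^2$ by finitely many such sets $U_1\times U_2$. Take a finite smooth partition of unity $\{\theta_a\}$ on $\Theta$, so fine that each $\supp\theta_a\times\supp\theta_{a'}$ lies in one of them. For every test function $\psi$,
\[
|\rho_x(\psi)-\rho_x^\dagger(\psi)|=|[\psi,1]|\le\sum_{a,a'}|[\theta_a\psi,\theta_{a'}]|\le C\varepsilon .
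\]

\emph{Genericity.} We use the family of Section~\ref{sec:generic}. Since $n>2m$, almost every $\calG$ is an injective immersion. Put $p=m+1$.

If (B) fails at $x$, then one of the two requirements on a partner fails for a set of $x'\ne x$ of positive measure. The $p$-tuples $(x_1',\dots,x_p')$ of distinct points of that set then have positive measure in $\R^{mp}$. We show that, for almost every $\mathsf T$, such tuples lie in finitely many smooth images of manifolds of dimension less than $mp$, even when $x$ is allowed to vary.

If $D\Phi(x,x_i')$ is not injective, then $D\calG(x_i')v_i=D\calG(x)w_i$ for some $|v_i|=1$ and $w_i\in\R^m$. These are $pn$ equations in $m+p(3m-1)$ unknowns, and they are submersive in $\mathsf T$. The solution set has dimension at most $m+p(m-2)<mp$.

If the preimage is not unique, then
\begin{equation}\label{eq:forms}
\calG(x)+\calG(z_i')-\calG(x_i')-\calG(z_i)=0,\qquad (z_i,z_i')\ne(x,x_i'),\qquad i=1,\dots,p .
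\end{equation}
Since $\calG$ is injective, $\{x,z_i'\}$ and $\{x_i',z_i\}$ are disjoint. So no terms cancel within an equation.

Fix the pattern of coincidences among the $3p+1$ points. Regard the left sides of \eqref{eq:forms} as linear forms in the values of $\calG$ at the distinct points, and let $r\le p$ be their rank. Every point occurs in one of $r$ spanning forms, so there are at most $3r$ points besides $x$. The $rn$ corresponding equations are submersive in $\mathsf T$. Their solution set has dimension at most
\[
m+3mr-nr\le m+(m-1)p<mp.\qedhere
\]
\end{proof}

\subsection{Convergence rates}
Suppose now that we are given $\rho_y^\delta$ with $\calW(\rho_y^\delta,\eta*\mu^\dagger)\le\delta$. Let $\rho_x^\delta$ be any minimizer of \eqref{eq:variation} for these data. Let $B$ be the closed ball of radius $\operatorname{diam}\calR$ centered at the origin. The modulus of continuity of deconvolution on $B$, when $\eta$ is known, is
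\[
\omega_\eta(\varepsilon)=\sup\bigl\{\calW(\sigma,\sigma'):\ \sigma,\sigma'\in\calP(B),\ \calW(\eta*\sigma,\eta*\sigma')\le\varepsilon\bigr\}.
\]
We say that $\eta$ has \emph{order} $\beta>0$ if $\hat\eta$ is smooth and, for all multi-indices $\gamma$,
\[
|\hat\eta(\xi)|\ge c(1+|\xi|)^{-\beta},\qquad|\partial^\gamma\hat\eta(\xi)|\le C_\gamma(1+|\xi|)^{-\beta-|\gamma|}.
\]
Examples are the generalized Laplace laws $\hat\eta=(1+\xi\cdot\Sigma\xi)^{-\beta/2}$, with $\Sigma$ positive definite.

\begin{theorem}\label{thm:rate}
Assume (B) and $\rho_x^\dagger\ge\sigma_0$. With the constant of Theorem~\ref{thm:lip}, every symmetric $\eta$ satisfies
\begin{equation}\label{eq:oracle}
\calW(\rho_x^\delta,\rho_x^\dagger)\le C\,\omega_\eta(4\delta).
\end{equation}
Moreover, the following hold for small $\delta>0$.
\begin{itemize}
\item[(a)] For every symmetric $\eta$, the error is at most $C_\eta\log\log(1/\delta)/\log(1/\delta)$.
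\item[(b)] If $\eta$ has order $\beta$, the error is at most $C_\eta\,\delta^{1/(\beta+1)}$.
\item[(c)] Let $\eta$ have order $\beta$, and let $\rho_x^\dagger$ dominate a positive multiple of Lebesgue measure on some ball. Then there is $\rho_x'\in\calP(\Theta)$ with $\rho_x'\ge\rho_x^\dagger/2$ and
\[
\calW(\eta*\calG_\#\rho_x',\eta*\calG_\#\rho_x^\dagger)\le\delta,\qquad \calW(\rho_x',\rho_x^\dagger)\ge c\,\delta^{1/(\beta+1)} .
\]
\end{itemize}
\end{theorem}

In (c), the same data are admissible for both ground truths. Any method, including one that knows $\eta$, errs by at least $\frac c2\delta^{1/(\beta+1)}$ on one of them. Both are covered by (b) with $\sigma_0=\rho_x^\dagger/2$. So the single problem \eqref{eq:variation} attains the optimal order for all $\beta$ at once.

\begin{proof}
Put $\rho_y=\eta*\mu^\dagger$ and $\mu=\calG_\#\rho_x^\delta$. By \eqref{eq:cont} and minimality,
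\[
\calD(\mu,\rho_y)\le\calD(\mu,\rho_y^\delta)+2\delta\le\calD(\mu^\dagger,\rho_y^\delta)+2\delta\le4\delta .
\]
The left side equals $\calW(\eta*\sigma,\eta*\check\sigma)$, where $\sigma=\mu^\dagger*\check\mu\in\calP(B)$. So \eqref{eq:lip} gives \eqref{eq:oracle}.

For the other statements, take a Littlewood--Paley decomposition $\psi=\sum_{j\ge0}\psi_j$ of a bounded Lipschitz function. Then $\|\psi_j\|_\infty\le C2^{-j}\|\psi\|_\Lip$. In (a) and (b), let $\psi$ be a test function, and let $\sigma,\sigma'$ be as in the definition of $\omega_\eta(\varepsilon)$.

(a) Choose $0<a\le1$ with $\hat\eta\ge1/2$ on $\{|\xi|\le a\}$. For a unit vector $e$, set $u(t)=\hat\sigma(te)-\hat\sigma'(te)$. Then $|u|\le C\varepsilon$ on $[0,a]$, and $|u^{(k)}|\le2(\operatorname{diam}\calR)^k$ on $\R$. Lagrange interpolation at $k$ equally spaced points of $[0,a]$ gives, for $\lambda\ge1$,
\[
|u(t)|\le\varepsilon(C\lambda)^k+\frac{(C\lambda)^k}{k!},\qquad 0\le t\le\lambda .
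\]
Take $k=\lfloor\log(1/\varepsilon)/(4\log\log(1/\varepsilon))\rfloor$, and $\lambda=ck$ with $c$ small. For small $\varepsilon$, the right side is then $O(2^{-k})$.

Cut $\psi$ off outside a neighborhood of $B$, so that its Fourier transform is bounded. Its frequencies below $\lambda$ contribute $O(\lambda^n2^{-k})$ to $\int\psi\,\rd(\sigma-\sigma')$, and the others contribute $O(1/\lambda)$. Hence $\omega_\eta(\varepsilon)\le C/k$.

(b) The function $1/\hat\eta$ is a symbol of order $\beta$. So $\psi_j=\eta*\tilde\psi_j$ with $\|\tilde\psi_j\|_\Lip\le C2^{j\beta}$. Therefore
\[
\Bigl|\int\psi\,\rd(\sigma-\sigma')\Bigr|\le C\sum_{j\ge0}\min(2^{-j},2^{j\beta}\varepsilon)\le C\varepsilon^{1/(\beta+1)} .
\]

(c) Let $k>\beta+1$ be a multiple of four. Let $\chi\ge0$ be a small nonzero bump function in the given ball, and for $\lambda\ge1$ put
\[
g_\lambda=\lambda^{-k}\partial_{x_1}^k(\chi\sin\lambda x_1)=\chi\sin\lambda x_1+O(1/\lambda),\qquad \rho_x'=\rho_x^\dagger+g_\lambda\,\rd x .
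\]
Then $\rho_x'$ is a probability measure and $\rho_x'\ge\rho_x^\dagger/2$. Testing against $(2\lambda)^{-1}\sin\lambda x_1$ gives $\calW(\rho_x',\rho_x^\dagger)\ge c/\lambda$ for large $\lambda$.

For a test function $\psi$ on $\R^n$, the derivatives of order $l$ of $\eta*\psi_j$ are $O(2^{j(l-\beta-1)})$. Integrating by parts either $k$ times or not at all,
\[
\Bigl|\int g_\lambda\,(\eta*\psi)\circ\calG\,\rd x\Bigr|\le C\sum_{j\ge0}2^{-j(\beta+1)}\min\bigl(1,(2^j/\lambda)^k\bigr)\le C\lambda^{-\beta-1}.
\]
Choosing $\lambda$ so that the last bound equals $\delta$ proves (c).
\end{proof}

\section{A PDE inverse problem}\label{sec:pde}
The overdetermined example of~\cite[Section 5]{LOWY} is the equation
\[
-\nabla\cdot\bigl(\operatorname{diag}(1+\theta,1)\nabla u\bigr)=S
\]
on the unit square, with zero boundary values and a random parameter $\theta\in\Theta=[0,1]$. Two sine coefficients of $u$ are observed, and the forward map is
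\begin{equation}\label{eq:pde}
\calG(\theta)=\Bigl(\frac1{\pi^2(2+\theta)},\ \frac1{\pi^2(5+4\theta)}\Bigr).
\end{equation}
Here $n=2m$, but condition (B) can be checked directly.

\begin{corollary}
For the map \eqref{eq:pde}, every $\rho_\theta^\dagger\in\calP([0,1])$ is identifiable. Condition (B) holds, so Theorem~\ref{thm:rate} applies to every ground truth with a density.
\end{corollary}

\begin{proof}
The range is the graph of a function $\varphi$ whose slope, $4(2+\theta)^2/(5+4\theta)^2$, is strictly monotone. Tangents at distinct points are therefore independent. Also $s\mapsto\varphi(s+v)-\varphi(s)$ is strictly monotone for each $v\ne0$. So any two distinct points are partners, and (B) holds.

Suppose $\rho_\theta$ satisfies Proposition~\ref{prop:char}(b). The map $\Phi$ is injective and nonzero off the diagonal, so $\rho_\theta\otimes\rho_\theta^\dagger=\rho_\theta^\dagger\otimes\rho_\theta$ there. On the diagonal these two measures always agree. Taking marginals gives $\rho_\theta=\rho_\theta^\dagger$.
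\end{proof}

To compare the three misfits, let $\rho_\theta^\dagger$ have a density, and add Laplace noise ($\beta=2$) with an unknown nonsingular covariance.
\begin{itemize}
\item[--] For a $\phi$-divergence, the conditional distribution on the range is undefined, since $\rho_y(\calR)=0$.
\item[--] For a Wasserstein distance, an open set of observations projects to each endpoint of the range. The reconstruction has atoms at $\theta=0$ and $\theta=1$, even with infinitely many observations.
\item[--] For the misfit \eqref{eq:misfit}, the reconstruction is $\rho_\theta^\dagger$. Under a perturbation of size $\delta$, its error is $O(\delta^{1/3})$.
\end{itemize}

\end{document}
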